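# Unrecoverable Region in Precision-Recall Space and Its Effect on Downsampled Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision-recall (PR) curves and their areas are often computed after most negative examples have been discarded, and then averaged over many tasks. This is known to distort the scores and can reverse the order of two algorithms. This paper determines how much of the distortion can be undone. We prove that $n$ tasks, each keeping $m$ of its $N$ negatives, reveal the polynomials in the false positive counts up to an explicit degree $d^*(m,N,n)$, and in the worst case nothing more. The minimax error of recovering mean average precision equals its distance from these polynomials, up to a term that vanishes as $n$ grows, uniformly over all skews and all $m\le N/2$. We also give a closed form for the unrecoverable band around the mean PR curve and find how many negatives an evaluation must keep.

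## 1. Introduction

PR analysis is most useful when positive examples are rare, and that is also when it is most expensive. A retrieval or recommendation system is tested on many queries or users, each with a few positives and a whole catalogue of negatives. A common shortcut ranks the positives against a small random sample of the negatives and averages the scores over tasks.

The shortcut changes the class skew, and PR space depends on the skew. Boyd et al. (2012) showed that if a fraction $\pi$ of the examples is positive, then precision at recall $r$ is at least
$$p_{\min}(r)=\frac{\pi r}{1-\pi+\pi r}.$$
They normalized the area under the PR curve (AUCPR) to remove this unachievable region, but found that downsampled and original scores still differed widely. They left open the problem of finding metrics that can be transformed accurately between skews.

The problem has since become prominent in recommendation. Rendle (2019) showed that sampled metrics can misorder algorithms even in expectation. Krichene and Rendle (2020) and Li et al. (2023) proposed corrections that pool information across tasks. These works do not determine how accurate the best correction can be.

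We answer that question in the minimax sense. There is a *critical degree* $d^*$, about $\sqrt{m\ln n}$ when $\ln n\ll m\ll N$ and equal to $m$ when $n\ge4^m$. The error of the best correction is the error of the best approximation of the metric by polynomials of degree $(1\pm o(1))d^*$. This holds for every bounded metric that can be uniformly approximated from a bounded number of points of the PR curve, including average precision (AP), AUCPR and the best F1 score.

The answer is governed by the minimum PR curve. At high skew and with many positives, the minimax error of the mean precision at recall $r$ is asymptotically
$$\frac{1-p_{\min}(r)}2\left(\frac{1-\sqrt{p_{\min}(r)}}{1+\sqrt{p_{\min}(r)}}\right)^{d^*}.$$
Pooling tasks therefore saves only a factor of $\ln n$ in the number of negatives, and no number of tasks makes up for keeping far fewer than $1/\sqrt\pi$ of them.

Pairing polynomial approximation with moment matching is an established method (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2019). The order of magnitude of $d^*$ appears in work on one-dimensional binomial mixtures (Tian et al., 2017; Vinayak et al., 2019), where Vinayak et al. also bound Bernstein coefficients. Polyanskiy et al. (2017) applied complex analysis to randomly thinned counts. Polyanskiy and Wu (2019) expressed the risk of an affine functional, within a constant factor, as a $\chi^2$ optimization problem. Our contribution is the sharp degree, with bounds that are uniform in the metric, the skew and the sampling rate and that apply to entire rankings.

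## 2. Recoverable and Unrecoverable Metrics in PR Space

We begin with definitions and a small example. We then prove two lemmas about polynomials and the central result, Theorem 1. Theorems 2 and 3 apply it to the PR curve and its area.

A *task* is a ranking of $k$ positive and $N$ negative examples, with skew $\pi=k/(k+N)$. Let $R_i$ be the number of negatives above the $i$th positive. The precision at recall $i/k$ is $p_i=i/(i+R_i)$. AP and AUCPR both have the form
$$\int \frac{x}{x+R_{\lceil x\rceil}}\,d\kappa(x).\tag{1}$$
For AP, $\kappa$ is uniform on $\{1,\dots,k\}$. For AUCPR with the interpolation of Davis and Goadrich (2006), it is uniform on $(0,k]$.

A *metric* is any function $\varphi$ of $R=(R_1,\dots,R_k)$ with values in $[0,1]$. An algorithm applied to a population of tasks gives a distribution $\Pi$ of $R$, and its *score* is $\mathbb E_\Pi\varphi$. We draw $n\ge2$ independent tasks from $\Pi$. In each we keep all positives and a uniformly random set of $m$ negatives, and observe their order. Throughout, $1\le m\le N/2$.

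**Definition 1.** The *unrecoverable error* of a metric is
$$\operatorname{Err}(\varphi)=\inf_{\hat\varphi}\sup_\Pi\ \mathbb E\,|\hat\varphi-\mathbb E_\Pi\varphi|,$$
where $\hat\varphi$ is any function of the $n$ downsampled rankings and of $k,N,m$. For real $d\ge0$, its *approximation error* is $E_d(\varphi)=\min_G\|\varphi-G\|$. Here $G$ ranges over polynomials in $R_1,\dots,R_k$ of total degree at most $d$, and $\|\cdot\|$ is the maximum norm.

Changing $\varphi$ by at most $\eta$ changes both quantities by at most $\eta$.

### 2.1. Unrecoverable Differences between Algorithms

Table 1 describes two algorithms on tasks with one positive and 99 negatives. Their mean APs are 0.91 and 0.10. If one negative is kept, it outranks the positive with probability $1/11$ under both. Every correction must therefore have expected error at least $0.405$ on one of them, however many tasks are used.

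**Table 1.** Two algorithms that are indistinguishable when $m=1$.

| Algorithm | $R_1=0$ | $R_1=9$ | $R_1=99$ | Mean $R_1$ | Mean AP |
|---|---|---|---|---|---|
| A | 10/11 | 0 | 1/11 | 9 | 0.91 |
| B | 0 | 1 | 0 | 9 | 0.10 |

In general, the downsampled data depend only on the moments of $R$ up to degree $m$. With finitely many tasks, the higher of these moments are lost in noise. To locate the cutoff, define for $0\le d\le m$
$$J_m(d)=\sup_{u\ge0}\,(du-m\ln\cosh u)=\frac{m+d}{2}\ln\Big(1+\frac dm\Big)+\frac{m-d}{2}\ln\Big(1-\frac dm\Big),$$
and let $T=J_m-J_N$.

**Definition 2.** The *critical degree* $d^*$ is the largest $d\in[0,m]$ with $T(d)\le\frac12\ln n$.

We will use four elementary facts:

- (J1) $J_N\le T$ on $[0,m]$.
- (J2) $T(d)/d^2$ is nondecreasing.
- (J3) $J_N(d)/d^3$ is nonincreasing on $(0,3N/4]$.
- (J4) $J_{(1-\gamma)m}(d)\le J_m(d/(1-\gamma))$ for $0<\gamma<1$ and $d\le(1-\gamma)m$.

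The first two follow from the series $J_m(d)=\sum_{j\ge1}d^{2j}m^{1-2j}/(2j(2j-1))$. The third follows from $dJ_N'(d)=d\operatorname{artanh}(d/N)\le 3d^2/(2N)\le3J_N(d)$, and the fourth from homogeneity. The series also gives $d^2/(4m)\le T(d)\le J_m(d)\le d^2/m$. Hence
$$M/2\le (d^*)^2\le2M,\qquad\text{where } M=m\min\{m,\ln n\}.\tag{2}$$

### 2.2. Downsampling and Polynomials

A *$D$-point metric* depends only on $R_{i_1},\dots,R_{i_D}$ for some $i_1<\dots<i_D$. These positives split the negatives into $D+1$ cells with counts $S=(S_0,\dots,S_D)$, where cell 0 is the lowest. Call a ranking *reduced* if the negatives of each cell $j\ge1$ lie immediately above positive $i_j$ and those of cell 0 come last. Reduced rankings correspond affinely to the vectors $S$. Restricting to them shows that $E_d(\varphi)$ can be computed using polynomials in $S$.

Let $\mathcal X_N$ be the set of vectors of $D+1$ nonnegative integers with sum $N$. Downsampling turns $S\in\mathcal X_N$ into a random $X\in\mathcal X_m$. For real functions $W$ on $\mathcal X_m$ and $G$ on $\mathcal X_N$, put
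$$HW(S)=\mathbb E[W(X)\mid S],\qquad BG(z)=\sum_{S\in\mathcal X_N}G(S)\binom NS z^S,$$
and define $BW$ likewise.

We regard $BG$ as a polynomial on the hyperplane $\sum_jz_j=1$. Then $B$ is a bijection onto the polynomials of degree at most $N$. By the formula for multinomial factorial moments, it maps the polynomials of degree at most $d\le N$ onto those of degree at most $d$. A subsample of a multinomial sample is multinomial, so $B(HW)=BW$. Thus the functions $HW$ are exactly the polynomials of degree at most $m$.

For $u\ge0$, let
$$\Gamma_u=\Big\{z\in\mathbb C^{D+1}:\sum_jz_j=1,\ \sum_j|z_j|=\cosh u\Big\},\qquad |P|_u=\max_{\Gamma_u}|P|.$$
The set $\Gamma_0$ is the probability simplex. The triangle inequality gives
$$|BG|_u\le(\cosh u)^N\,\big|B|G|\big|_0\le(\cosh u)^N\|G\|.\tag{3}$$

For orthonormal $e,e'\in\mathbb R^{D+1}$, consider the curve
$$z_j(\theta)=\big(e_j\cos(\theta/2)+e'_j\sin(\theta/2)\big)^2.\tag{4}$$
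It satisfies $z(\theta)\in\Gamma_{|\operatorname{Im}\theta|}$. Every point of $\Gamma_u$ is $z(\mathrm iu)$ for some such curve. Indeed, a vector of square roots of its coordinates has orthogonal real and imaginary parts, of lengths $\cosh(u/2)$ and $\sinh(u/2)$.

If $P$ has degree at most $d$, then $e^{\mathrm i\lfloor d\rfloor\theta}P(z(\theta))$ is a polynomial in $e^{\mathrm i\theta}$. The maximum principle gives the classical Bernstein–Walsh inequality
$$|P|_u\le e^{d(u-v)}|P|_v\qquad(u\ge v\ge0).\tag{5}$$

The point of the next two lemmas is that their constants depend on neither the sample size nor the degree.

**Lemma 1.** *For $0<\gamma<1$ there is $C=C(D,\gamma)$ such that every $W$ on $\mathcal X_m$ satisfies*
$$\|W\|\le C\sup_{u\ge0}\ |BW|_u\,(\cosh u)^{-(1-\gamma)m}.$$

*Proof.* Call the supremum $K$ and assume it is finite. Fix $x\in\mathcal X_m$, relabel the cells so that $x_0$ is largest, and let $a=x/m$. Put $z_j=a_je^{\mathrm i\theta_j}$, where $\theta_0=0$ and $\theta_1,\dots,\theta_D$ are independent uniform angles. Viewing $BW$ as a homogeneous polynomial of degree $m$, we have
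$$W(x)\binom mx a^x=\mathbb E\big[BW(z)e^{-\mathrm ix\cdot\theta}\big].$$

Let $s=|\sum_jz_j|$, which is almost surely positive. The point $z/\sum_jz_j$ lies in $\Gamma_u$ with $\cosh u=1/s$, so $|BW(z)|\le Ks^{\gamma m}$. Moreover,
$$s^2=1-\sum_{j,l}a_ja_l\big(1-\cos(\theta_j-\theta_l)\big)\le\exp\Big(-2a_0\sum_{j\ge1}a_j(1-\cos\theta_j)\Big).$$
Since $a_0\ge1/(D+1)$,
$$\mathbb E s^{\gamma m}\le\prod_{j\ge1}\mathbb E\,e^{-\gamma x_j(1-\cos\theta_j)/(D+1)}\le C\prod_{j\ge1}(1+x_j)^{-1/2}.$$
Stirling's formula gives $\binom mxa^x\ge c(D)\prod_{j\ge1}(1+x_j)^{-1/2}$. Dividing proves the lemma. ∎

Taking $\gamma=1/2$ and using (5), we obtain
$$\|W\|\le Ce^{2d^2/m}|BW|_0\quad\text{if }\deg BW\le d\le m/2.\tag{6}$$

**Lemma 2.** *For $0<\gamma<1$ there is $C=C(D,\gamma)$ such that, for every real polynomial $P$ and all $\ell,u>0$, some polynomial $P'$ of degree at most $(1+\gamma)\ell$ satisfies*
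$$|P-P'|_0\le Ce^{-\ell u}|P|_u.$$

*Proof.* Put $f(y)=P(y_0^2,\dots,y_D^2)$ on the unit sphere of $\mathbb R^{D+1}$, with its uniform probability measure. Let $Z_j(y\cdot y')$ be the reproducing kernel of the polynomials of degree at most $j$ on the sphere. Its squared $L^2$ norm is $Z_j(1)$, which is the dimension of that space and has order $(j+1)^D$.

Set $L=2\lfloor\ell\rfloor$ and $L'=\lfloor\gamma L/2\rfloor$, and form the de la Vallée Poussin type kernel
$$K=Z_{L+L'}Z_{L'}/Z_{L'}(1).$$
It has degree at most $(1+\gamma)L$ and reproduces polynomials of degree at most $L$. By Cauchy–Schwarz, its $L^1$ norm is at most $(Z_{L+L'}(1)/Z_{L'}(1))^{1/2}\le C$.

Fix $y$, and let $h(\theta)$ be the average of $P(z(\theta))$ over the curves (4) with $e=y$ and $e'\perp y$. For real $\theta$, this is the mean of $f$ at angle $\theta/2$ from $y$. The function $h$ is even and, by the maximum principle, bounded by $|P|_u$ on $|\operatorname{Im}\theta|\le u$.

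We use Akhiezer's theorem (see Achieser, 1956): a $2\pi$-periodic function that is real on the real line, and analytic and bounded by 1 on $|\operatorname{Im}\theta|<u$, is within $(8/\pi)e^{-ju}$ of a trigonometric polynomial of degree less than $j$. Taking $j=\lfloor\ell\rfloor+1$ and symmetrizing, we find that $h$ is within $\varepsilon=(8/\pi)e^{-\ell u}|P|_u$ of a polynomial of degree at most $L$ in $\cos(\theta/2)$.

The difference $\int K(y\cdot y')f(y')\,dy'-f(y)$ is a linear functional of $h$. It has norm at most $1+C$ and vanishes on those polynomials, so its absolute value is at most $(1+C)\varepsilon$. Finally, average the polynomial $y\mapsto\int K(y\cdot y')f(y')\,dy'$ over sign changes of the coordinates. The result is a polynomial in the $y_j^2$ of degree at most $(1+\gamma)\ell$. ∎

### 2.3. The Critical Degree

**Theorem 1.** *For every $D\ge1$ and $0<\delta\le1$ there is $C=C(D,\delta)$ such that, for all $k,N,m,n$ and every $D$-point metric $\varphi$,*
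$$\big(1-Cn^{-\delta/3}\big)\,E_{(1+\delta)d^*}(\varphi)\ \le\ \operatorname{Err}(\varphi)\ \le\ E_{(1-\delta)d^*}(\varphi)+Cn^{-\delta/4}.$$

*Proof.* **Low degrees can be recovered.** Let $d=(1-\delta)d^*$ and let $G$ attain $E_d(\varphi)$, so that $\|G\|\le2$. Write $G=HW$ and $P=BG=BW$.

The supremum defining $J_N(d)$ is attained at $v=\operatorname{artanh}(d/N)$. By (3) and (5),
$$|P|_u\le2(\cosh u)^N\quad(u\le v),\qquad |P|_u\le2e^{du-J_N(d)}\quad(u\ge v).$$
Apply Lemma 1 with $\gamma=\delta/5$. After division by $(\cosh u)^{(1-\gamma)m}$, the first bound is largest at $u=v$, where it agrees with the second. With $d'=d/(1-\gamma)\le(1-0.8\delta)d^*$, fact (J4) gives
$$\|W\|\le C\exp\big(J_m(d')-J_N(d)\big).$$

By (J3) and (J1), $J_N(d)\ge J_N(d')-3\gamma T(d')$. By (J2), the exponent is therefore at most
$$(1+3\gamma)T(d')\le(1+0.6\delta)(1-0.8\delta)^2T(d^*)\le \tfrac12e^{-\delta}\ln n\le\Big(\frac12-\frac\delta4\Big)\ln n.$$
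The average of $W(X)$ over the $n$ tasks has bias at most $E_d(\varphi)$ and standard deviation at most $Cn^{-\delta/4}$. This proves the upper bound.

**Downsampling suppresses high degrees.** We claim that every $W$ on $\mathcal X_m$ satisfies
$$E_{(1+\delta)d^*}(HW)\le\varepsilon_n\big\|H|W|\big\|,\qquad\varepsilon_n=Cn^{-(1+\delta)/2}.\tag{7}$$
If $(1+\delta)d^*\ge m$, the left side is zero. Otherwise $T(d^*)=\frac12\ln n$. Scale $W$ so that $\|H|W|\|\le1$, and put $P=BW$. Since $B|W|=B(H|W|)$, inequality (3) with $m$ in place of $N$ gives $|P|_u\le(\cosh u)^m$.

Let $\gamma=\delta/40$ and $\ell_j=(1+\gamma)^{j-1}(1+\delta)d^*$ for $j\ge0$. Let $j^*$ be the first index with $\ell_{j^*+1}\ge m$. For $j<j^*$, Lemma 2 with the best $u$ gives a polynomial $P_j$ of degree at most $\ell_{j+1}$ with
$$|P-P_j|_0\le Ce^{-J_m(\ell_j)}.$$
Set $P_{j^*}=P$, and write $P_j=BG_j$ with $G_j$ on $\mathcal X_N$.

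The difference $P_{j+1}-P_j$ has degree at most $\ell_{j+2}\le(1-\gamma)(1+4\gamma)\ell_j$. Apply Lemma 1 on $\mathcal X_N$ together with (5) and (J4), and then use (J3) and (J1):
$$\|G_{j+1}-G_j\|\le Ce^{J_N((1+4\gamma)\ell_j)-J_m(\ell_j)}\le Ce^{-(1-14\gamma)T(\ell_j)}.$$
We have $(1-14\gamma)(1+\delta)^2/(1+\gamma)^2\ge1+\delta$. So by (J2), the last bound is at most $Cn^{-(1+\delta)(1+\gamma)^{2j}/2}$. Summing over $j$ proves (7), because $G_{j^*}=HW$ and $\deg G_0\le(1+\delta)d^*$.

**Two populations that look alike.** Let $E=E_{(1+\delta)d^*}(\varphi)$. By linear programming duality, there are distributions $\Pi_+$ and $\Pi_-$ on $\mathcal X_N$ that have equal moments up to degree $(1+\delta)d^*$ and scores differing by $2E$. Let $\Delta(x)$ be the difference between their probabilities of $X=x$.

For $V\ge0$, apply (7) to $W=V\operatorname{sign}\Delta$. This gives
$$\sum_xV(x)|\Delta(x)|\le2\varepsilon_n\max_SHV(S).$$
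By the minimax theorem for finite games, there is a distribution $\nu$ on $\mathcal X_N$ whose downsampled law $Q$ satisfies $|\Delta(x)|\le2\varepsilon_nQ(x)$ for all $x$.

Put $\beta=n^{-\delta/3}$ and $\Pi'_\pm=(1-\beta)\Pi_\pm+\beta\nu$. Realize both populations by reduced rankings, so that $X$ determines the whole downsampled ranking. The $\chi^2$ divergence between the two laws of $X$ is at most
$$\sum_x\frac{\Delta(x)^2}{\beta Q(x)}\le\frac{4\varepsilon_n^2}{\beta}.$$
Relative entropy is at most $\chi^2$. By Pinsker's inequality, the total variation distance for $n$ tasks is $\mathrm{TV}\le Cn^{-\delta/3}$. The scores differ by $2(1-\beta)E$, so every estimator has expected error at least $(1-\beta)E(1-\mathrm{TV})$ under one of the two populations. ∎

The lower bound also holds if the algorithm's numerical outputs are visible, since the outputs within each cell can be drawn from a fixed distribution. If the $n$ tasks are fixed and the target is their own mean score, the upper bound is unchanged and the lower bound loses at most $1/(2\sqrt n)$.

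### 2.4. Unrecoverable Region in PR Space

Precision at a given recall is a one-point metric, and its score is a point on the vertically averaged PR curve. For an integer $d\ge0$ and $0<t<1$, let
$$e_d(t)=\frac{1-t^2}2\Big(\frac{1-t}{1+t}\Big)^d.$$

**Theorem 2.** *Let $r=i/k$ and $t=\sqrt{p_{\min}(r)}$. For every integer $d\ge0$,*
$$e_d(t)-\frac1{4i}\le E_d(p_i)\le e_d(t).$$
*Consequently, as $n\to\infty$, $i\to\infty$ and $\pi\to0$, uniformly in $m$,*
$$\operatorname{Err}(p_i)=\tfrac12e^{-2d^*\sqrt{\pi r}}+o(1).$$

*Proof.* The continuous problem was solved by Chebyshev (see Timan, 1963, §2.11.1). We recall the solution for later use. Put
$$\rho=\frac{1-t}{1+t},\qquad a=\frac iN=\frac{(1-\rho)^2}{4\rho},\qquad F=\frac{R_i}N=\frac{1-\cos\theta}2.$$
Precision is then
$$f_t(F)=\frac a{a+F}=t\Big(1+2\sum_{j\ge1}\rho^j\cos j\theta\Big).$$
Let $\Theta(\zeta)=\zeta^d(\zeta-\rho)/(1-\rho\zeta)$. The Fourier coefficients of $f_t-e_d(t)\operatorname{Re}\Theta(e^{\mathrm i\theta})$ vanish above order $d$, so this is a polynomial of degree at most $d$ in $F$. Its error alternates between $\pm e_d(t)$ at $d+2$ points of $[0,1]$. It is therefore the best approximation on $[0,1]$, and $E_d(p_i)\le e_d(t)$.

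For the reverse inequality, let $Y$ be binomial with parameters $N,F$ and mean $\lambda$. Then
$$0\le\mathbb E\frac i{i+Y}-\frac i{i+\lambda}=\mathbb E\frac{i(Y-\lambda)^2}{(i+\lambda)^2(i+Y)}\le\frac\lambda{(i+\lambda)^2}\le\frac1{4i}.\tag{8}$$
So if $G$ approximates $p_i$ within $E$, then $BG$ approximates $f_t$ on $[0,1]$ within $E+1/(4i)$.

The limit follows from Theorem 1 by letting $\delta\to0$ after $n\to\infty$. Here we use $\operatorname{artanh}t=(1+o(1))\sqrt{\pi r}$ and the bound $|e^{-cx}-e^{-x}|\le|\ln c|$ for $x\ge0$. ∎

We call the band of half-height $e_{\lfloor d^*\rfloor}(\sqrt{p_{\min}(r)})$ around the mean PR curve the *unrecoverable region*. At degree zero its height is that of the whole achievable region. Table 1 attains the formula exactly, since $e_1(0.1)=0.405$.

Now let $\varphi$ be AP or AUCPR, and write $t_x=\sqrt{x/(x+N)}\ge\sqrt{\pi x/k}$. Approximating each term of (1) separately gives, for integers $d\ge1$,
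$$E_d(\varphi)\le\int e_d(t_x)\,d\kappa(x)\le A(2d\sqrt\pi)\le\frac1{4\pi d^2},\tag{9}$$
where
$$A(\tau)=\int_0^1\tfrac12e^{-\tau\sqrt r}\,dr=\frac{1-(1+\tau)e^{-\tau}}{\tau^2}.$$
One might hope that errors at different recalls cancel in the area. The next theorem identifies the error of the area and shows that little cancellation is possible.

**Theorem 3.** *Let $\varphi$ be AP or AUCPR.*

*(a) As $n\to\infty$, uniformly in $k$, $N$ and $m$,*
$$\operatorname{Err}(\varphi)=E_{d^*}(\varphi)+o(1).$$

*(b) If also $k\to\infty$ and $\pi\to0$, then with $\tau=2d^*\sqrt\pi$,*
$$2(\sqrt2-1)A(\tau)-o(1)\le\operatorname{Err}(\varphi)\le A(\tau)+o(1).$$

*Proof of (a).* Define a metric $\varphi_D$ on at most $D$ points by rounding the index $\lceil x\rceil$ in (1) up to the grid $\{\lceil jk/D\rceil:1\le j\le D\}$. The index moves by at most $b=\lceil k/D\rceil-1$. If $b=0$ nothing changes. Otherwise, let $p(x)$ denote the original integrand. The new integrand is at most $p(x)$, and it is at least $p(x+b)-b/(x+b)$ when $x+b\le k$. Hence
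$$\|\varphi-\varphi_D\|\le\frac bk\Big(1+\ln\frac kb\Big)\le\frac{1+\ln D}D.$$
We fix $D$ and let it grow at the end. By passing to subsequences, it suffices to treat three cases. In the last two, $d^*\to\infty$ by (2).

*Case 1: $m$ is constant.* Eventually $d^*=m$. Theorem 1 with $\delta<1/m$ gives the lower bound. The best approximation of $\varphi_D$ of degree $m$ is $HW$ with $\|W\|\le C(m,D)$, by equivalence of norms in finite dimension. Averaging $W$ gives the upper bound.

*Case 2: $m\to\infty$ and $d^*/N$ is bounded away from zero.* Since $\pi\ge1/(N+1)$, inequality (9) gives $E_{d^*/2}(\varphi)\to0$. By Theorem 1 applied to $\varphi_D$, both sides of (a) tend to zero.

*Case 3: $m\to\infty$ and $d^*/N\to0$.* Fix $0<\varepsilon<1$. For a function $G$, let $G^\varepsilon$ be its expectation after each negative is independently moved to the bottom with probability $\varepsilon$. For $R'\le R$ we have
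$$\frac x{x+R'}-\frac x{x+R}\le\frac{R-R'}{x+R},$$
so $\|\varphi_D^\varepsilon-\varphi_D\|\le\varepsilon$.

Let $G$ attain $E_d(\varphi_D)$, where $d\to\infty$ and $d/N\to0$. Then
$$BG^\varepsilon(z)=BG\big((1-\varepsilon)z+\varepsilon(1,0,\dots,0)\big).$$
By (5), $|BG^\varepsilon|_1\le2e^{vd}$, where $v<1$ solves $\cosh v=\varepsilon+(1-\varepsilon)\cosh1$.

Apply Lemma 2 with $u=1$, $\ell=(1+v)d/2$ and small $\gamma$. It approximates $BG^\varepsilon$ within $Ce^{-(1-v)d/2}$ by a polynomial of degree at most $\lambda d$, where $\lambda<1$ depends only on $\varepsilon$. Returning to $\mathcal X_N$ through (6) multiplies this error by $Ce^{2d^2/N}$, so it still tends to zero. Thus
$$E_{\lambda d}(\varphi_D)\le E_d(\varphi_D)+\varepsilon+o(1).$$
Choose $\delta$ with $\lambda(1+\delta)\le1-\delta$ and take $d=(1+\delta)d^*$. Both bounds of Theorem 1 are then within $\varepsilon+o(1)$ of $E_{d^*}(\varphi_D)$. Letting $\varepsilon\to0$ and $D\to\infty$ proves (a).

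*Proof of (b).* Let $d=\lfloor d^*\rfloor$. The upper bound follows from (a) and (9). For the lower bound, we may assume that $\tau$ has a finite limit, since $A(\infty)=0$. We may also take $\varphi$ to be AP, which is within $(1+\ln k)/k$ of AUCPR.

Restrict to rankings with $R_1=\dots=R_k$. By (8), $E_d(\mathrm{AP})$ is at least the error of best approximation of $k^{-1}\sum_if_{t_i}$ on $[0,1]$, minus $(1+\ln k)/(4k)$.

Fix $t_0\in(0,1)$, with corresponding $\rho_0$ and $\Theta_0$. Let $\mu$ be the divided difference on the $d+2$ alternation points for $f_{t_0}$, scaled to have total variation one and positive weight at $F=0$. It annihilates polynomials of degree at most $d$, and $\mu(f_{t_0})=e_d(t_0)$.

With $F=(2-\zeta-\zeta^{-1})/4$, a polynomial of degree $d+2$ with these points as its roots is
$$\omega(F)=(\zeta-\zeta^{-1})\,\zeta^{-d-1}(1-\rho_0\zeta)^2\big(\Theta_0(\zeta)^2-1\big).$$
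By partial fractions, $\mu(f_t)$ is proportional to $a/|\omega(-a)|$. The point $F=-a$ corresponds to $\zeta=\rho$. Normalizing at $t=t_0$ gives
$$\mu(f_t)=e_d(t)\,\frac{(1-\rho^2)(1-\rho_0^2)}{(1-\rho\rho_0)^2\big(1-\Theta_0(\rho)^2\big)}\ \ge\ e_d(t)\,\frac{4tt_0}{(t+t_0)^2}.$$

At the limiting $\tau$, put $I_j=\int_0^1s^je^{-\tau s}ds$, so that $I_1=A(\tau)$. Take $s_0=\sqrt{I_2/I_0}$ and $t_0=s_0\sqrt\pi$. Averaging over $i$ and applying Cauchy–Schwarz,
$$\liminf E_d(\mathrm{AP})\ge\int_0^1\frac{4se^{-\tau s}}{2+s/s_0+s_0/s}\,ds\ge\frac{2I_1^2}{I_1+\sqrt{I_0I_2}}.$$
A variable $Y$ with density proportional to $e^{-\tau s}$ on $[0,1]$ satisfies $\mathbb E(Y-s)_+\le\Pr(Y>s)\,\mathbb EY$. Integrating over $s$ gives $I_0I_2\le2I_1^2$. The bound is therefore at least $2I_1/(1+\sqrt2)$. ∎

## 3. PR Space Metrics that Account for Downsampling

Theorem 1 gives a way to transform a metric from the downsampled skew to the original one. First approximate it by a polynomial $G(S)$ of degree slightly below $d^*$, which is a linear program. Then expand $G$ in falling factorials and substitute
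$$\frac{\prod_j(S_j)_{\alpha_j}}{(N)_{|\alpha|}}\ \longmapsto\ \frac{\prod_j(X_j)_{\alpha_j}}{(m)_{|\alpha|}}.$$
The result $W$ satisfies $HW=G$ and is averaged over tasks like any other score.

For AP and AUCPR, the explicit polynomials in the proof of Theorem 2 can replace the linear program. They give the optimal order of error at finite sample sizes.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for $\varphi$ equal to AP or AUCPR. If $\pi\le1/2$ and $M=m\min\{m,\ln n\}\le cN$, then*
$$c\min\Big\{1,\frac1{\sqrt n}+\frac1{\pi M}\Big\}\le\operatorname{Err}(\varphi)\le C\min\Big\{1,\frac1{\sqrt n}+\frac1{\pi M}\Big\}.$$
*The upper bound does not require $M\le cN$.*

*Proof.* For the upper bound, we may assume $M\ge16$. Let $d_1=\lfloor\sqrt M/4\rfloor$ and $d_0=\min\{d_1,\lfloor\sqrt m\rfloor\}$. Let $G_{x,d}$ be Chebyshev's approximation of degree $d$ to $x/(x+R_{\lceil x\rceil})$, and write $G_{x,d_1}=HW_x$.

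Apply (6) with $D=1$ separately to the corrections for $G_{x,d_0}$ and for $G_{x,d_1}-G_{x,d_0}$. This gives
$$\|W_x\|\le C+Cn^{1/8}e_{d_0}(t_x).$$
Average $\int W_x\,d\kappa(x)$ over the tasks. By (9), the bias is at most $C/(\pi M)$. Since $d_0^2\ge cM/\ln n$, the standard deviation is at most
$$\frac C{\sqrt n}+\frac{Cn^{-3/8}\ln n}{\pi M}.$$
This proves the upper bound.

For the lower bound, the best and worst rankings differ in score by at least $1/2$. Mixing them with weights $\frac12\pm\frac1{8\sqrt n}$ gives the term $c/\sqrt n$ by the two-point argument.

For the other term, restrict to $R_1=\dots=R_k=R$. There $\varphi$ is the one-point metric $\psi(R)=\int x/(x+R)\,d\kappa(x)$, which is the minimum area of Boyd et al. for a data set with $R$ negatives. These rankings are exactly the reduced ones for $i_1=1$.

The error is nonincreasing in $n$. Apply the lower bound in the proof of Theorem 1 with $\delta=1$ and $\max\{n,n_0\}$ tasks, for a large constant $n_0$. By (2), $\operatorname{Err}(\varphi)\ge\frac12E_d(\psi)$ for some integer $d\ge2$ with $d^2\le CM\le N$.

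To bound $E_d(\psi)$, we use the nodes of Špalek (2008), $\mathcal Y=\{0,2\}\cup\{1^2,\dots,d^2\}$, with weights
$$w(y)=\prod_{y'\in\mathcal Y\setminus\{0\}}y'\Big/\prod_{y'\in\mathcal Y\setminus\{y\}}(y'-y).$$
These weights annihilate polynomials of degree at most $d$. Their absolute sum is bounded by a constant, because $w(0)=1$ and
$$|w(2)|=\prod_{j=2}^d\Big(1-\frac2{j^2}\Big)^{-1},\qquad|w(j^2)|=\frac{4(d!)^2}{(d-j)!\,(d+j)!\,|j^2-2|}\le\frac4{|j^2-2|}.$$
With $L=\lfloor N/d^2\rfloor\ge1$, partial fractions give
$$\sum_{y\in\mathcal Y}w(y)\frac x{x+Ly}=\prod_{y\in\mathcal Y\setminus\{0\}}\Big(1+\frac x{Ly}\Big)^{-1}.$$
This is positive for every $x>0$, and at least an absolute constant for $x\le L$. Integrating against $\kappa$ yields
$$E_d(\psi)\ge c\min\{1,L/k\}\ge c'\min\{1,1/(\pi M)\}.\qquad∎$$

## 4. Discussion and Recommendations

The quantity $d^*\sqrt\pi$ indicates whether a downsampled evaluation can support claims about the original PR curve without further assumptions. We recommend *reporting it with every downsampled PR score*. Table 2 shows how slowly $d^*$ grows with the number of tasks.

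**Table 2.** Approximate critical degree when $m\ll N$.

| Negatives kept | $n=10^2$ | $n=10^4$ | $n=10^6$ |
|---|---|---|---|
| 10 | 6.5 | 8.8 | 10.0 |
| 100 | 21 | 30 | 37 |
| 1000 | 68 | 96 | 117 |

### 4.1. Comparison of Algorithms

Often only the order of two algorithms matters. Suppose both are evaluated on the same tasks and the same sampled negatives. The smallest gap that can always be resolved is twice the approximation error.

**Corollary 5.** *Let $\varphi$ be AP or AUCPR and $\varepsilon>0$. For $n\ge n_0(\varepsilon)$, some rule identifies the better algorithm with probability at least $1-\varepsilon$ whenever the scores differ by at least $2E_{d^*}(\varphi)+\varepsilon$. If $2E_{d^*}(\varphi)>\varepsilon$, every rule errs with probability at least $1/2-\varepsilon$ on some pair whose scores differ by at least $2E_{d^*}(\varphi)-\varepsilon$.*

*Proof.* The estimator behind Theorem 3(a) has bias at most $E_{d^*}(\varphi)+o(1)$ and standard deviation $o(1)$. Comparing the two estimates proves the first claim.

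For the second, take the populations $\Pi'_\pm$ behind the lower bound of Theorem 3(a). Let the two algorithms draw their rankings independently from $\Pi'_+$ and $\Pi'_-$, assigning examples to positions of their class uniformly at random. Their downsampled rankings are independent given the sampled set. Exchanging the algorithms therefore changes the law of the data by $o(1)$ in total variation. ∎

### 4.2. Aggregation among Many Tasks

Within the range of Theorem 4, error $\varepsilon$ in mean AP requires, up to constants,
$$n\ge\frac1{\varepsilon^2}\qquad\text{and}\qquad m\ge\max\Big\{\frac1{\sqrt{\pi\varepsilon}},\ \frac1{\pi\varepsilon\ln n}\Big\},$$
and these conditions suffice. For a fixed $m$, the number of tasks must be exponential in $1/(\pi m\varepsilon)$. Normalizing the area as in Boyd et al. does not change this, because at a fixed skew the normalized area is an affine function of AUCPR.

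The same number of scored negatives would pay for evaluating $n'=\lfloor nm/N\rfloor$ tasks in full, with error at most $1/(2\sqrt{n'})$. When tasks are plentiful, we recommend sampling tasks instead of negatives.

### 4.3. F1 Score and Cutoff Metrics

The best F1 score along the curve is $\max_i2i/(k+i+R_i)$. Rounding $i$ down to zero or to the grid in the proof of Theorem 3 lowers it by at most $2/D$. Theorem 1 therefore applies to it, with an additive $o(1)$ that is uniform in $k$, $N$ and $m$.

The hit rate $\mathbf 1\{R_1<K\}$ is a one-point metric. For $1\le K\le N/2$, approximating it within $1/3$ takes degree $\Theta(\sqrt{KN})$ (Paturi, 1992). By Theorem 1 and (2), its unrecoverable error is at most $1/3+o(1)$ when $M\ge CKN$, and at least $1/3-o(1)$ when $M\le cKN$. In the worst case, a longer cutoff list is harder to recover.

## 5. Conclusion

Downsampled evaluation has a sharp information limit, given by the critical degree. Theorem 1 reduces the question of which metrics can be carried back to the original skew to polynomial approximation, and Theorems 2–4 work out the consequences for the PR curve and its area.

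The results are worst-case statements about uniform, nonadaptive sampling of negatives, and particular populations may be easier. The constant in Theorem 1 is not optimized, so the limiting formulas are not numerical guarantees at a given $n$. For the area, Theorem 3(a) identifies the error asymptotically as the value of a linear program, while our closed form determines it only within a factor of $2(\sqrt2-1)\approx0.83$.
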